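\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{Base Stations with Cache and Link Constraints:\\ The Capacity of Linear Exact Repair of a Single Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a distributed storage system in which lost nodes are repaired exactly by $d$ surviving nodes together with several base stations, each having a limited cache and a limited link. For linear codes and single failures, we determine the capacity in closed form for all $n>d\ge k\ge2$, any number of base stations, and all cache sizes and link capacities. It is attained by explicit codes combined through a water-filling rule. In this setting a base station that holds the whole file gives nothing beyond space sharing, whereas a small cache should hold parity checks of the code used in the cell. We obtain the trade-off between bandwidth cost and storage, and the smallest cache with which one base station supports optimal repair of an MDS code. For $d=k$, the results on unlimited caches and on the smallest cache hold for nonlinear codes too. For cooperative repair of several nodes by linear codes, we give necessary and sufficient conditions that differ only in one term, the exchange bandwidth.
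\end{abstract}

\section{Introduction}

A file cached on the mobile devices of a cell has to survive their departure. In a regenerating code \cite{Dimakis}, each of $n$ nodes holds $\alpha$ symbols of an encoded file of size $F$, any $k$ nodes recover the file, and a newcomer replaces a lost node by downloading $\beta$ symbols from each of $d$ helpers. When $t$ nodes are replaced together, the newcomers may also exchange $\beta'$ symbols per link \cite{Shum}. Repair is \emph{exact} if the lost content itself is restored.

A cell also contains infrastructure that does not depart. Repair with a backup node was considered in \cite{Calis}. Arslan, Pourmandi and Haytaoglu \cite{Arslan} introduced a hierarchy of base stations (BSs), in which the $l$-th BS caches $F_l$ symbols and sends a newcomer $\beta''_l\le b_l\beta$ symbols at a cost of $w_l$ each. They derived a flow-graph bound, found its two extreme operating points, and gave an exact code for $d=k$ and $b_l=1$. The sizes $F_l$ do not enter their bound. They left open closed forms for the other operating points, exact codes for general parameters, and the trade-off that arises when storage also has a cost. Behind these questions is a basic one: what should a BS store, and how much is it worth to the cell?

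Flow graphs cannot answer this for exact repair, as their bound is loose even without BSs \cite{Tian433}. The case without BSs was settled for linear codes only recently. Tian \cite{TianLin} proved that cascade codes \cite{Cascade} and Moulin codes \cite{Moulin} are optimal among linear codes for all $(n,k,d)$. He also proved that determinant codes \cite{Det} are optimal among all codes for $d=k$ \cite{TianIT}.

In this paper we determine the linear exact-repair capacity for $t=1$ with arbitrary caches and links. The theorem of \cite{TianLin} is the case with no BS. The general region has new faces, which are not obtained by crediting each BS with either its cache size or its link capacity and then applying the classical trade-off. The solution has a simple form: the redundancy $k\alpha-F$ of the nodes acts as one more cache, and the repair load is spread over all caches by water-filling. For $d=k$ we remove the linearity assumption when the caches are unlimited, and when an MDS code is assisted by one BS. Our converses hold for every $t$, but for $t\ge2$ a gap remains.

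We build on three earlier ideas. The Vandermonde constraints and the deletion inequality of Section III are from \cite{TianLin}. What we add is that a different set of caches can be revealed at each Vandermonde order, provided the repair equations are chosen compatibly. The nonlinear converse adapts the conditional copies of \cite{TianIT}. Our codes are Moulin codes \cite{Moulin} in which one group of parity checks is left free and its value is given to a BS. Writing data into parity checks is also the mechanism of cascade codes \cite{Cascade}.

Section II gives an example and the model. Section III states the capacity theorem, proves the converses and derives the operating points. Section IV constructs the codes, and Section V concludes.

\section{Motivation and System Model}

\subsection{Motivating Example}

Let $(n,k,d,t)=(4,3,3,1)$, and let the file be a $3\times3$ matrix $X$, so that $F=9$. Node $j$ stores $u_j^TX$, where any three of the vectors $u_j$ are independent. Suppose that each helper may send one symbol and a single BS may send two. The obvious scheme repairs one column of $X$ locally and leaves the other two to the BS, which then caches six symbols.

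Three symbols are enough. Let the BS cache $X-X^T$. To repair node $i$, helper $j$ sends $u_j^TXu_i$, as in a product-matrix code \cite{PM}, and the newcomer solves for $Xu_i$. The BS sends $(X-X^T)u_i$, which takes two symbols because it is orthogonal to $u_i$. The difference is the lost content $X^Tu_i$.

Without a BS, the capacity of this system is $C_0(\alpha,\beta)=\min\{3\alpha,\,2\alpha+\beta,\,(4\alpha+6\beta)/3,\,6\beta\}$ \cite{Tian433}. One might expect the capacity with a BS to be the smaller of $F_1+C_0(\alpha,\beta)$ and $3\beta''_1+C_0(\alpha-\beta''_1,\beta)$. At $(\alpha,\beta,\beta''_1,F_1)=(10,4,3,6)$ these are $82/3$ and $79/3$. We shall see that the linear capacity is $26$, because of the further inequality
\[
9F\le12\alpha+18\beta+12\beta''_1+F_1,
\]
which charges the same BS for both its link and its cache.

\subsection{System Model}

Fix $2\le k\le d\le n-t$ and $M\ge0$. The file consists of $F$ uniform symbols. Node $j$ stores a function $W_j$ of the file of size $\alpha$, and any $k$ nodes determine the file. For $l\in[M]=\{1,\dots,M\}$, the $l$-th BS stores a fixed function $Z_l$ of the file of size $F_l$. BSs do not fail, and data collectors do not contact them.

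For every set of $t$ failed nodes and every set of $d$ surviving helpers, repair proceeds as follows. Each newcomer downloads $\beta$ symbols from each helper and $\beta''_l$ symbols from the $l$-th BS. It then receives $\beta'$ symbols from each other newcomer, and must reproduce the lost content. Every message is a function of what its sender holds, and may depend on the failure and helper sets. For $t=1$ we set $\beta'=0$.

A code is \emph{linear} if all these maps are linear over a finite field. For other codes, sizes are logarithms of alphabet sizes. A nonnegative real tuple $(F,\alpha,\beta,\beta',\{\beta''_l\},\{F_l\})$ is \emph{admissible} if it is a limit of positive multiples of tuples of codes, and \emph{linearly admissible} if these codes can be taken linear. Codes over one field can be run side by side on independent files. Hence any nonnegative combination of their tuples is linearly admissible, and it stays so if $F$ is lowered or another entry is raised.

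\subsection{Optimization Problem}

We seek the \emph{capacity}, the largest admissible $F$ for given values of the other entries. It determines how far the bandwidth cost of \cite{Arslan},
\[
\gamma_c=d\beta+(t-1)\beta'+\sum_{l=1}^Mw_l\beta''_l,\qquad 1\le w_1\le\dots\le w_M,
\]
can be lowered under the link constraints $\beta''_l\le b_l\beta$ and any budget on storage.

The answer uses the following constants. Write $q=d-k+1$ and $x^+=\max(x,0)$. For $1\le p\le k-1$ and $0\le\theta\le k$, put
\begin{equation}\label{eq:g}
\kappa_p=\sum_{j=2}^{p+1}q^{j-2}\binom{p-1}{j-2}\Big/\binom kj,\qquad
g(\theta)=\sum_{p=1}^{k-1}\kappa_p(\theta-p)^+ .
\end{equation}
Thus $g$ is convex, is linear between consecutive integers, and has second differences $\kappa_p>0$. For $m\ge1$, with $0^0=1$, put
\[
\alpha_m=\sum_{j=0}^{m-1}\binom kj(q-1)^{m-1-j},\qquad
\beta_m=\sum_{j=0}^{m-2}\binom{k-1}j(q-1)^{m-2-j}.
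\]
The definitions and Pascal's rule give $\beta_1=0$ and
\begin{equation}\label{eq:ab}
\beta_{m+1}=(q-1)\beta_m+\binom{k-1}{m-1},\qquad
\alpha_m=\beta_m+\beta_{m+1}=q\beta_m+\binom{k-1}{m-1}.
\end{equation}

\begin{lemma}\label{lem:g}
For integers $1\le m\le k$ we have $g(m)=\beta_m/\binom km$ and
\begin{equation}\label{eq:rec}
(k+1)g(m)=mf(m),\quad\text{where } f(m)=g(m)+(q-1)g(m-1)+\frac{m-1}k .
\end{equation}
\end{lemma}

\begin{proof}
Counting $j$-subsets of $[m]$ by their second largest element gives $\sum_p\binom{p-1}{j-2}(m-p)^+=\binom mj$. So $g(m)=\sum_{j=2}^kq^{j-2}e_j(m)$ with $e_j(m)=\binom mj/\binom kj$. Moreover,
\[
(k+1-m)e_j(m)+me_j(m-1)=(k+1-j)e_j(m)=me_{j-1}(m-1).
\]
Multiplying by $q^{j-2}$ and summing over $j$ yields \eqref{eq:rec}. By \eqref{eq:ab}, the sequence $\beta_m/\binom km$ satisfies the same recursion for $m\ge2$, and both sequences vanish at $m=1$.
\end{proof}

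\section{Capacity and Operating Points}

For a given tuple, define
\[
\delta=k\alpha-F,\qquad c=\alpha-q\beta-(t-1)\beta',\qquad h(\theta)=\sum_{l=1}^M\min\{k\beta''_l,\ \theta F_l\},
\]
\[
\Delta_p=kc-p\delta-h(p),\qquad G=\sum_{p=1}^{k-1}\kappa_p\Delta_p^+ .
\]
Here $\delta$ is the redundancy of $k$ nodes, and $c$ is the amount by which a node exceeds what $q$ helpers and the other newcomers can deliver. The next theorem says that, for $t=1$, $G$ is the helper bandwidth needed to cover this excess.

\begin{theorem}\label{thm:main}
Let $2\le k\le d\le n-t$ and $M\ge0$.
\begin{itemize}
\item[(a)] Every linearly admissible tuple satisfies $\delta\ge0$, $\Delta_k\le0$ and $G\le\beta$.
\item[(b)] Every tuple with $\delta\ge0$, $\Delta_k\le0$ and $G\le\beta-\beta'$ is linearly admissible.
\end{itemize}
In particular, for $t=1$ the capacity of linear codes is
\begin{equation}\label{eq:cap}
k\alpha-\max\left\{0,\ \ c-\frac{h(k)}k,\ \ \max_{1\le P\le k-1}\frac{\sum_{p=1}^P\kappa_p\big(kc-h(p)\big)-\beta}{\sum_{p=1}^Pp\,\kappa_p}\right\}.
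\end{equation}
\end{theorem}

When $\delta\ge0$, the sequence $\Delta_p$ is nonincreasing. So $G\le\beta$ is equivalent to
\begin{equation}\label{eq:face}
\sum_{p=1}^P\kappa_p\Delta_p\le\beta\qquad(1\le P\le k-1),
\end{equation}
and solving for $\delta$ gives \eqref{eq:cap}. For a set $J\subseteq[M]$ of BSs whose caches are revealed, put
\[
c_J=c-\sum_{l\notin J}\beta''_l,\qquad\delta_J=\delta+\sum_{l\in J}F_l .
\]
Then $\Delta_p=kc_{J_p}-p\delta_{J_p}$ for $J_p=\{l:pF_l<k\beta''_l\}$, and $J_1\supseteq\dots\supseteq J_k$. The inequality of Section II-A is the case $P=2$, $(\kappa_1,\kappa_2)=(1/3,4/3)$, $J_1=\{1\}$, $J_2=\emptyset$. We prove (a) now and (b) in Section IV.

\subsection{The Converse for Linear Codes}

Fix distinct field elements $z_1,\dots,z_{d+1}$. We may extend the field for this purpose, as doing so changes no dimension. For a family $X_I=(X_i)_{i\in I}$ of subspaces of a vector space, with $I\subseteq[d+1]$, let
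\[
\mathcal K_p(X_I)=\Big\{(x_i)\in\prod_{i\in I}X_i:\ \sum_{i\in I}z_i^ex_i=0\text{ for }0\le e<p\Big\},\qquad N_p(X_I)=\dim\mathcal K_p(X_I).
\]
Note that $N_0(X_I)=\sum_i\dim X_i$, and that $N_p(X_I)=0$ for $p\ge|I|$. The following is the deletion inequality \cite[Lemma 3]{TianLin}, whose short proof we recall.

\begin{lemma}\label{lem:del}
For $p\ge1$, $\ \sum_{i\in I}\big[N_p(X_I)-N_p(X_{I\setminus i})\big]\ge(p+1)N_p(X_I)-pN_{p+1}(X_I)$.
\end{lemma}

\begin{proof}
The left side is the dimension of the product of the coordinate projections of $\mathcal K_p$. Let $\mathcal B$ be a complement of $\mathcal K_{p+1}$ in $\mathcal K_p$, and let $D$ multiply the $i$-th coordinate by $z_i$. The product contains $\mathcal K_p,D\mathcal B,\dots,D^p\mathcal B$. Suppose that $y+\sum_{e=1}^pD^ex^{(e)}=0$ with $y\in\mathcal K_p$ and $x^{(e)}\in\mathcal B$, and let $e$ be the largest index with $x^{(e)}\ne0$. Applying $x\mapsto\sum_iz_i^{p-e}x_i$ gives $x^{(e)}\in\mathcal K_{p+1}$, a contradiction. So the product has dimension at least $N_p+p(N_p-N_{p+1})$.
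\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The conditions are closed and homogeneous, so it suffices to consider a linear code over a field $\FF$. Data collection gives $\delta\ge0$. If $c\le0$, all $\Delta_p\le0$ and we are done. So assume $c>0$, which implies $\beta<\alpha$. We use the nodes in $[d+1]$. Node $i$ is repaired from the other $d$ of them, with nodes $d+2,\dots,d+t$ as the other failures.

\emph{Step 1: repair equations.} Let $V_j\cong\FF^\alpha$ be the space of formal linear combinations of the symbols of node $j$. Let $V=\bigoplus_{j\le d+1}V_j$, with projections $\pi_j$. Evaluation defines a linear map $\varepsilon$ from $V$ to the linear forms on the file. Let $\mathcal Z_J$ be the span of the forms cached by the BSs in $J$, and let $\mathcal C_J=\varepsilon^{-1}(\mathcal Z_J)$. For a $k$-subset $K$, the restriction of $\varepsilon$ to $\bigoplus_{j\in K}V_j$ is onto. Therefore
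\begin{equation}\label{eq:null}
\dim\Big(\mathcal C_J\cap\bigoplus_{j\in K}V_j\Big)=\delta+\dim\mathcal Z_J\le\delta_J .
\end{equation}

Let $S_{ji}\subseteq V_j$ be a subspace of dimension exactly $\beta$ that contains the combinations sent by $j$ to $i$. Put
\[
Q_i^J=\mathcal C_J\cap\Big(V_i\oplus\bigoplus_{j\ne i}S_{ji}\Big).
\]
Modulo $\mathcal Z_J$ and $\varepsilon(\bigoplus_{j\ne i}S_{ji})$, the content of node $i$ lies in the span of the remaining $(t-1)\beta'+\sum_{l\notin J}\beta''_l$ downloaded symbols. Hence $\dim\pi_i(Q_i^J)\ge q\beta+c_J$.

Choose a basis of $\pi_i(Q_i^{J_k})$ and extend it successively to bases of $\pi_i(Q_i^{J_{k-1}}),\dots,\pi_i(Q_i^{J_1})$. Lift each basis vector to the space $Q_i^{J_p}$ at which it was chosen, and let $R_i\subseteq V$ be the span of the lifts. Then $\pi_i$ is injective on $R_i$, $\pi_j(R_i)\subseteq S_{ji}$ for $j\ne i$, and
\begin{equation}\label{eq:flag}
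\dim(R_i\cap\mathcal C_{J_p})\ge q\beta+c_{J_p}\qquad\text{for all }1\le p\le k\text{ simultaneously.}
\end{equation}
Write $S_{jK}=(S_{ji})_{i\in K}$. Let $x_p$, $y_p$ and $v_p$ be the averages of $N_p(S_{jK})$, $N_p(R_K)$ and $N_p(R_{K\cup j})$ over all $k$-subsets $K\subset[d+1]$ and all $j\in[d+1]\setminus K$. Then $x_0=k\beta$ and $x_k=y_k=v_{k+1}=0$.

\emph{Step 2: three inequalities.} We claim that for $1\le p\le k$,
\begin{align}
y_p&\ge\Delta_p+qx_p,\label{eq:A}\\
v_p-y_p&\le x_{p-1}-x_p,\label{eq:B}\\
(k+1)(v_p-y_p)&\ge(p+1)v_p-pv_{p+1}.\label{eq:C}
\end{align}

For \eqref{eq:A}, let $J=J_p$ and consider the map
\[
\prod_{i\in K}(R_i\cap\mathcal C_J)\to(\mathcal C_J)^p,\qquad(\rho_i)\mapsto\Big(\sum_{i\in K}z_i^e\rho_i\Big)_{0\le e<p}.
\]
For each of the $q$ nodes $j\notin K$, the projection of its image to $V_j^p$ has dimension at most $k\beta-N_p(S_{jK})$. By \eqref{eq:null}, the part of the image on which all these projections vanish has dimension at most $p\delta_J$. The kernel of the map lies in $\mathcal K_p(R_K)$, so \eqref{eq:flag} gives
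\[
N_p(R_K)\ge k(q\beta+c_J)-p\delta_J-\sum_{j\notin K}\big(k\beta-N_p(S_{jK})\big)=\Delta_p+\sum_{j\notin K}N_p(S_{jK}).
\]
Averaging proves \eqref{eq:A}.

For \eqref{eq:B}, the injectivity of $\pi_j$ on $R_j$ shows that $N_p(R_{K\cup j})-N_p(R_K)$ is the dimension of
\[
U=\{\pi_j\rho_j:\rho\in\mathcal K_p(R_{K\cup j})\}.
\]
Let $\Sigma$ consist of those $\sigma\in\prod_{i\in K}S_{ji}$ for which $((z_i-z_j)\sigma_i)_i\in\mathcal K_{p-1}(S_{jK})$. It has dimension $N_{p-1}(S_{jK})$, and the map $\sigma\mapsto\sum_i\sigma_i$ on $\Sigma$ has kernel $\mathcal K_p(S_{jK})$. For $\rho\in\mathcal K_p(R_{K\cup j})$, the tuple $(-\pi_j\rho_i)_{i\in K}$ belongs to $\Sigma$ and sums to $\pi_j\rho_j$. Thus $\dim U\le N_{p-1}(S_{jK})-N_p(S_{jK})$, which gives \eqref{eq:B}. Finally, \eqref{eq:C} is Lemma \ref{lem:del} for $R_I$, averaged over all $I$ of size $k+1$.

\emph{Step 3: combination.} At $p=k$, \eqref{eq:A} reads $\Delta_k\le0$. Now fix $1\le P\le k-1$. For $1\le p\le k$, let $\tilde\kappa_p=\kappa_p$ if $p\le P$ and $\tilde\kappa_p=0$ otherwise, and put
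\[
\lambda_p=\frac1k+q\sum_{r<p}\tilde\kappa_r,\qquad\mu_p=\lambda_p+\tilde\kappa_p,\qquad\mu_0=0.
\]
Summation by parts gives $\sum_{p=1}^k\lambda_p(x_{p-1}-x_p)=\beta+q\sum_p\tilde\kappa_px_p$. Applying \eqref{eq:A} and \eqref{eq:B}, and then \eqref{eq:C}, we obtain
\begin{align*}
\beta-\sum_{p=1}^P\kappa_p\Delta_p&\ge\sum_{p=1}^k\big[\mu_p(v_p-y_p)-\tilde\kappa_pv_p\big]\\
&\ge\frac1{k+1}\sum_{p=1}^k\big[(p+1)\mu_p-(p-1)\mu_{p-1}-(k+1)\tilde\kappa_p\big]v_p .
\end{align*}
For $1\le p\le P$ we have $\sum_{r<p}\kappa_r=g(p)-g(p-1)$, and hence $\mu_p=f(p+1)-f(p)$. The second difference of \eqref{eq:rec} at $p$ then says that the last bracket is zero. For $p>P$ the bracket is nonnegative, since $\mu_p-\mu_{p-1}=(q-1)\tilde\kappa_{p-1}\ge0$. As $v_p\ge0$, this proves \eqref{eq:face}.
\end{proof}

\subsection{Nonlinear Codes with $d=k$}

For $d=k$, the faces on which $J_p$ does not change with $p$ hold without linearity.

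\begin{theorem}\label{thm:it}
Let $d=k$. Every admissible tuple satisfies $\delta\ge0$, $\Delta_k\le0$, and
\begin{equation}\label{eq:pure}
\sum_{p=1}^P\kappa_p(kc_J-p\delta_J)\le\beta\qquad(J\subseteq[M],\ 1\le P\le k-1).
\end{equation}
Consequently, for $d=k$ and $t=1$, an admissible tuple is linearly admissible if $F_l\ge k\beta''_l$ for all $l$, or if $M=1$ and $F=k\alpha$.
\end{theorem}

\begin{proof}
Clearly $\delta\ge0$. The file is determined by $k-1$ helpers and the other downloads of one newcomer. So $F\le(k-1)\alpha+\beta+(t-1)\beta'+h(k)/k$, which is $\Delta_k\le0$.

Use $\nu=k+1$ nodes as before. Let $T_{ij}$ be the message from $i$ to $j$, and write $W_{>i}=(W_{i+1},\dots,W_\nu)$. Set $Y^0=(Z_l)_{l\in J}$. Given the file and $Y^{r-1}$, draw $Y_{r,1},\dots,Y_{r,\nu}$ independently, with $Y_{r,i}$ drawn from the conditional law of $W_{>i}$ given $(W_i,Y^{r-1})$. Let $Y^r$ consist of $Y^{r-1}$ and these variables. Then
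\begin{equation}\label{eq:copy}
(W_i,Y^{r-1},Y_{r,i})\ \text{ has the same law as }\ (W_i,Y^{r-1},W_{>i}).
\end{equation}
Put $A_r=\sum_iH(W_i|Y^r)$, $H_r=H(W_1,\dots,W_\nu|Y^r)$ and $B_r=\sum_{i<j}H(T_{ij}|Y^r)$. By \eqref{eq:copy} and the chain rule, $A_r\le H_{r-1}$. By conditional independence,
\[
H_{r-1}-H_r\le\sum_iI(W_i;W_{>i}|Y^{r-1})=A_{r-1}-H_{r-1}.
\]
With $H_{-1}=\nu\alpha\ge A_0$, the differences $H_{r-1}-H_r$ are therefore nonincreasing for $r\ge0$. Since $H_0\ge F-\sum_{l\in J}F_l$, the first is at most $\alpha+\delta_J$. Hence
\begin{equation}\label{eq:low}
H_{r-1}\ge(\nu-r)\alpha-r\delta_J .
\end{equation}

Next, the BSs need not be charged for the first $r$ nodes. Suppose that $Y^{r-1}$ determines $W_1,\dots,W_{r-1}$. Then $(Y^{r-1},W_{>r})$ determines $k$ nodes, and so it determines $W_r$. By \eqref{eq:copy}, $Y^r$ determines $W_r$ as well. By induction, $H(W_j|W_{>j},Y^{r-1})=0$ for all $j\le r$.

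For $j>r$, let $s=\alpha-\beta-c_J$ be the total download from the other newcomers and from the BSs outside $J$. Exact repair gives
\begin{align*}
H(W_j|W_{>j},Y^{r-1})&\le s+\sum_{i<j}I\big(W_j;T_{ij}\,\big|\,W_{>j},(T_{aj})_{i<a<j},Y^{r-1}\big)\\
&\le s+\sum_{i<j}I(W_{>i};T_{ij}|Y^{r-1})
\le s+\sum_{i<j}\big[H(T_{ij}|Y^{r-1})-H(T_{ij}|Y^r)\big],
\end{align*}
where the last step uses \eqref{eq:copy}. Thus $H_{r-1}\le(\nu-r)s+B_{r-1}-B_r$. Combine this with \eqref{eq:low}, sum over $1\le r\le P$, and use $B_0\le\binom\nu2\beta$ to get
\[
\sum_{r=1}^P\big[(\nu-r)c_J-r\delta_J\big]\Big/\binom{\nu-P}2\le\beta .
\]
The left side is the same linear form in $(c_J,\delta_J)$ as that of \eqref{eq:pure}. Indeed, at $(m/k,1)$ with $m\in\{P,P+1\}$, both equal $g(m)=m(m-1)/(k(\nu-m))$.

For the last assertion, by Theorem \ref{thm:main}(b) it suffices to show $G\le\beta$. If $F_l\ge k\beta''_l$ for all $l$, every $J_p$ is empty, and we take $J=\emptyset$. If $M=1$ and $\delta=0$, then $\Delta_k\le0$ gives $c\le\beta''_1$. So $\Delta_p^+=(kc-pF_1)^+$, and we take $J=\{1\}$.
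\end{proof}

\subsection{Operating Points}

The next two propositions concern $t=1$. They hold for linear codes for every $d$ and, by Theorem \ref{thm:it}, for arbitrary codes when $d=k$. Let $C_0(\alpha,\beta)$ be the value of \eqref{eq:cap} for $M=0$.

\begin{proposition}\label{prop:cost}
Let $t=1$, let the codes be linear or $d=k$, and let the caches be unlimited. If $s=\sum_l\beta''_l\le\alpha$, the capacity is $ks+C_0(\alpha-s,\beta)$. Under the constraints $\beta''_l\le b_l\beta$, the trade-off between $\alpha/F$ and $\gamma_c/F$ is the lower left boundary of the convex hull of the points given by
\begin{equation}\label{eq:points}
\alpha=\alpha_m+\beta_m\sum_{l\le\rho}b_l,\qquad\gamma_c=\beta_m\Big(d+\sum_{l\le\rho}w_lb_l\Big),\qquad F=k\alpha-\binom km,
\end{equation}
for $2\le m\le k+1$ and $0\le\rho\le M$.
\end{proposition}

\begin{proof}
Here $h(p)=ks$ for $p\ge1$. So the conditions of Theorem \ref{thm:main} are those of the tuple $(F-ks,\alpha-s,\beta)$ without BSs, which proves the first claim. The points \eqref{eq:points} are attained by adding codes of mode $1$ attached to the BSs to the layer-$0$ code of mode $m$ (Proposition \ref{prop:code}).

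Conversely, take an admissible tuple. Scaling down $\beta$ and all $\beta''_l$ by a common factor if necessary, we may assume $\alpha\ge q\beta+s$. We may also assume that $F$ equals the capacity. The proof of Theorem \ref{thm:main}(b) attains $(F-ks,\alpha-s,\beta)$ by layer-$0$ codes whose helper bandwidths add up to exactly $\beta$. Give each of these codes the ratios $\beta''_l/\beta$. For a fixed sum of these ratios, the cost is least when the cheaper links are filled first, and this is a combination of two consecutive values of $\rho$. The layer-$0$ code of mode $1$ stores no data and can be dropped.
\end{proof}

For $m=k+1$ and $m=2$, \eqref{eq:points} gives the BS-MSCR and BS-MBCCR points of \cite{Arslan} at $t=1$. The first claim says that a BS with the whole file can do no better than to maintain a separate MDS-coded part of it. This can fail under cooperation. For $k=2$ and $t=3$, store three Reed--Solomon codewords, and let the BS send one message vector to each newcomer, which passes one code symbol to each of the others. This gives $F=6$ with $\beta=0$ and $ks=4$.

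\begin{proposition}\label{prop:cache}
Let $t=M=1$, and let the codes be linear or $d=k$. For $b,\beta>0$, the minimum storage point $\beta''_1=b\beta$, $\alpha=(q+b)\beta$, $F=k\alpha$ is admissible if and only if
\[
F_1\ge\frac{kb\beta}{\theta^*},\qquad\text{where }\theta^*=\max\{\theta\in[1,k]:kb\,g(\theta)\le\theta\}.
\]
\end{proposition}

\begin{proof}
Here $\Delta_p^+=(kb\beta-pF_1)^+$. With $\theta=kb\beta/F_1$, the conditions of Theorem \ref{thm:main} become $\theta\le k$ and $F_1g(\theta)\le\beta$. The claim follows because $g(\theta)/\theta$ is nondecreasing.
\end{proof}

The model of \cite{Arslan} asks only for $F_1\ge b\beta$. Since $g(k)=1+q+\dots+q^{k-2}$, a cache of size $b\beta$ supports linear exact repair at this point if and only if $b\le1/(1+q+\dots+q^{k-2})$. For fixed $k\ge3$ and $b\le k-1$, the required cache tends to $kb\beta/2$ as $d$ grows, because $\kappa_2\to\infty$. For $k=6$, $d=9$ and $b=1$ it is $51\beta/26$, whereas splitting the file needs $6\beta$.

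If storage at the nodes and the BSs is also priced, the conditions of Theorem \ref{thm:main} define a polyhedral cone. For $t=1$ and linear codes, the trade-off between bandwidth cost and storage cost is therefore an explicit linear program, with or without link constraints.

\section{An Explicit Construction of Exact BS-Assisted Codes}

\begin{proposition}\label{prop:code}
Let $1\le m\le k+1$ and $|\FF|\ge n$. There is a linear code of \emph{mode} $m$ that uses one BS, repairs each node without exchange, and has
\[
\alpha=\alpha_m,\quad\beta=\beta_m,\quad F=k\alpha_m,\quad\beta''_l=\binom{k-1}{m-1},\quad F_l=\binom km .
\]
Restricting it to the files with zero cache content gives a \emph{layer-$0$} code, which uses no BS and stores $k\alpha_m-\binom km$ symbols.
\end{proposition}

\begin{proof}
\emph{Operators.} We give a recursive form of the operators of \cite{Moulin}. Let $\Lambda$ be the exterior algebra of $\FF^k$. Let $\mathcal A$ be the space of formal combinations of words $L_{b_1}\cdots L_{b_r}\omega$, linear in $\omega\in\Lambda$, with $r\ge0$ and $k<b_1,\dots,b_r\le d$. Such a word has degree $r+\deg\omega$. Thus $\mathcal A=\Lambda\oplus\bigoplus_bL_b\mathcal A$, and the part $\mathcal A_{m-1}$ of degree $m-1$ has dimension $\alpha_m$.

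For $a\le k$, let $\iota_a$ act on $\Lambda$ as contraction with the $a$-th coordinate, and set $\iota_aL_b=-L_b\iota_a$. For $b>k$, let $\iota_b$ vanish on $\Lambda$ and on $L_{b'}\mathcal A$ for $b'\ne b$, and let $\iota_bL_b$ be the identity. For $u\in\FF^d$, let $\bar u$ consist of its first $k$ coordinates, and put $L_u=\sum_{b>k}u_bL_b$. Define $\partial=\partial_u$ by
\[
\partial\omega=\bar u\wedge\omega+L_u\omega\quad(\omega\in\Lambda),\qquad\partial L_b=L_uL_b-L_b\partial .
\]
We claim that
\begin{equation}\label{eq:hom}
\partial^2=0,\qquad\iota_e\partial+\partial\iota_e=u_e\cdot\mathrm{id}\quad(1\le e\le d).
\end{equation}
On $\Lambda$ we have $\partial^2\omega=L_u(\bar u\wedge\omega)+L_uL_u\omega-L_u\partial\omega=0$. For $a\le k$ we have $\iota_a\partial\omega=u_a\omega-\bar u\wedge\iota_a\omega-L_u\iota_a\omega=u_a\omega-\partial\iota_a\omega$. The defining rules also give
\[
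\partial^2L_b=L_b\partial^2,\qquad(\iota_a\partial+\partial\iota_a)L_b=L_b(\iota_a\partial+\partial\iota_a),
\]
so both identities extend to $\mathcal A$. For $b>k$ we have $\iota_b\partial\omega=u_b\omega$ and $\iota_b\partial L_{b'}=u_bL_{b'}-\partial\iota_bL_{b'}$. This proves \eqref{eq:hom}.

If $u\ne0$, then \eqref{eq:hom} shows that the kernel of $\partial$ equals its image. Hence $\dim\partial\mathcal A_{m-2}+\dim\partial\mathcal A_{m-1}=\alpha_m$, where $\mathcal A_{-1}=0$. By \eqref{eq:ab} and induction, $\dim\partial\mathcal A_{m-2}=\beta_m$.

\emph{Encoding.} The file consists of arbitrary linear forms $\phi_1,\dots,\phi_k$ on $\mathcal A_{m-1}$. Define
\[
\phi_b=\sum_{a\le k}\phi_aL_b\iota_a\quad(k<b\le d),\qquad\Gamma=\sum_{e=1}^d\phi_e\iota_e .
\]
Then $\Gamma$ is a form on $\mathcal A_m$, and $\Gamma L_b=0$ for all $b$. Take distinct $z_1,\dots,z_n\in\FF$. Node $j$ stores the form $W_j=\sum_{e=1}^dz_j^{e-1}\phi_e$. The BS stores the restriction of $\Gamma$ to $\Lambda^m$, which is $\binom km$ symbols.

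\emph{Data collection.} Suppose that $W_j=0$ for $k$ nodes. We show by induction on $r$ that all $\phi_a$ vanish on words with $\deg\omega=r$. For $a\le k$, the operator $L_b\iota_a$ lowers $\deg\omega$ by one, and it kills words with $\deg\omega=0$. So the forms $\phi_b$ with $b>k$ vanish on the words in question. On these words the equations $W_j=0$ are an invertible Vandermonde system in $\phi_1,\dots,\phi_k$. Hence any $k$ nodes determine the file.

\emph{Repair.} To repair node $i$, take $u=(1,z_i,\dots,z_i^{d-1})$. Each helper $j$ sends the restriction of $W_j$ to $\partial\mathcal A_{m-2}$, which is $\beta_m$ symbols. From any $d$ helpers the newcomer interpolates all $\phi_e$ on this subspace. The BS sends the restriction of $\Gamma$ to $\bar u\wedge\Lambda^{m-1}$, which is $\binom{k-1}{m-1}$ symbols. By \eqref{eq:hom}, for every $x\in\mathcal A_{m-1}$,
\[
W_i(x)=\Gamma(\partial x)+\sum_{e=1}^d\phi_e(\partial\iota_ex).
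\]
The sum is known from the helpers. The first term is known from the BS, because $\Gamma L_b=0$ and the $\Lambda$-component of $\partial x$ lies in $\bar u\wedge\Lambda^{m-1}$.
\end{proof}

Mode $1$ is a Reed--Solomon code repaired by the BS alone. Mode $k+1$ is a minimum storage regenerating code with $\alpha=q\beta$, and it needs no BS. The code of Section II-A has mode $2$.

For $t\ge2$ we also use the following known result. For all $k\le d\le n-t$, over every sufficiently large field, there is a linear MDS code that repairs any $t$ nodes cooperatively and exactly from any $d$ helpers, with $\beta=\beta'=\alpha/(d-k+t)$. See \cite{Shum} for $d=k$ and \cite{YeBarg} for $d>k$.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
If $c<0$, scale $\beta$ and $\beta'$ down by a common factor until $c=0$. The hypotheses still hold, so we may assume $c\ge0$. Discard the BSs with $F_l=0$. Since $\Delta_k\le0$, there is a water level $\theta\in[0,k]$ with $\theta\delta+h(\theta)=kc$. Put
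\[
F_0=\delta,\qquad\theta_0=\theta,\qquad\theta_l=\min\{\theta,\ k\beta''_l/F_l\}\quad(l\ge1).
\]
Then $\sum_{l\ge0}F_l\theta_l=kc$. Moreover, $\sum_{l\ge0}F_l(\theta_l-p)^+=\Delta_p^+$. Indeed, both sides equal $kc-p\delta-h(p)$ if $p\le\theta$, and both vanish otherwise. By \eqref{eq:g},
\begin{equation}\label{eq:water}
\sum_{l\ge0}F_l\,g(\theta_l)=G .
\end{equation}

Write $\theta_l=\sum_m\eta_{l,m}m$ as a convex combination of $\lfloor\theta_l\rfloor$ and $\lceil\theta_l\rceil$. For $m\ge1$, take the code of mode $m$ with weight $\eta_{l,m}F_l/\binom km$. Attach it to the $l$-th BS if $l\ge1$, and use its layer-$0$ version if $l=0$. The $l$-th BS then caches at most $F_l$ symbols and sends $F_l\theta_l/k\le\beta''_l$ symbols. The layer-$0$ codes have total redundancy at most $\delta$. By Lemma \ref{lem:g}, \eqref{eq:ab} and \eqref{eq:water}, all these codes together use helper bandwidth $G$ and node storage $qG+c$.

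If $t\ge2$, add the cooperative MDS code with helper and exchange bandwidth $\beta'$. Finally, add the code of mode $k+1$ with helper bandwidth $\beta-\beta'-G\ge0$. The total helper bandwidth is $\beta$, and each node stores
\[
qG+c+(q+t-1)\beta'+q(\beta-\beta'-G)=\alpha
\]
symbols. The file size is at least $k\alpha-\delta=F$.
\end{proof}

In particular, take $\beta'=\beta$, $\alpha=(d-k+t)\beta+\sum_l\beta''_l$, $F=k\alpha$ and $F_l=k\beta''_l$. Then every $\Delta_p$ is zero. So with caches of this size, the BS-MSCR point of \cite{Arslan} is admissible under exact repair for all $d$, $t$ and link capacities.

In the flow diagram of \cite{Arslan}, each BS is filled from the one above it. The same result covers this restriction.

\begin{proposition}
Suppose that $Z_l$ must be a function of $Z_{l+1}$ for every $l<M$. Then Theorem \ref{thm:main} holds with
\[
h(\theta)=\min_{0\le\rho\le M}\Big\{\theta F_\rho+k\sum_{l>\rho}\beta''_l\Big\},
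\]
where the term $\theta F_\rho$ is omitted for $\rho=0$.
\end{proposition}

\begin{proof}
For (a), take $J_p=[\rho]$ with $\rho$ a minimizer at $\theta=p$. These sets form a chain, and $\dim\mathcal Z_{[\rho]}\le F_\rho$. The proof applies with this bound in \eqref{eq:null}.

For (b), let $s_\rho=\sum_{l\le\rho}\beta''_l$, and let $\psi$ be the greatest convex minorant of the origin and the points $(s_\rho,F_\rho)$, $\rho\ge1$. Put $F'_l=\psi(s_l)-\psi(s_{l-1})\ge0$. The slopes of $\psi$ are nondecreasing, so
\[
\sum_l\min\{k\beta''_l,\theta F'_l\}=\min_\rho\{\theta\psi(s_\rho)+k(s_M-s_\rho)\}=h(\theta).
\]
The last equality holds because the minimum is attained at a vertex of $\psi$. Apply Theorem \ref{thm:main}(b) with cache sizes $F'_l$, and let the $l$-th BS keep the first $l$ of these caches. They occupy $\psi(s_l)\le F_l$ symbols.
\end{proof}

\section{Conclusions and Future Work}

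We have determined the capacity of linear exact repair of a single node with any number of base stations, under both cache and link constraints. Every cache, including the redundancy of the nodes themselves, trades its size against helper bandwidth through the same convex function $g$, and water-filling is optimal. Two questions remain. For $t\ge2$, the conditions $G\le\beta$ and $G\le\beta-\beta'$ do not meet. For nonlinear codes, our converse requires $d=k$ and does not cover the faces on which a base station is charged for both its cache and its link. We do not know whether nonlinear codes can cross those faces.

\end{document}
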